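# An ellipsoid criterion for the convergence of KKT points in the sigmoid approximation of probabilistic constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic constrained optimization problem (PCOP) is often solved by replacing the indicator function with a sigmoid. Ren, Xiong, Yan and Gu stated that limits of Karush–Kuhn–Tucker (KKT) pairs of the smoothed problems are KKT pairs of the PCOP. We show that this can fail under their assumptions, and we give a necessary and sufficient condition for it to hold throughout a class of distributions.

The characterization concerns joint constraints $f_i(x,\eta)\le b_i$ that are continuously differentiable in $x$, with $\eta$ in a compact set and with nonzero gradients spanning a space of constant dimension at least two. The distributions have compact support, and $b$ has a conditional density with uniformly bounded marginals. KKT convergence holds for all such problems if and only if, at every $x$, one positive semidefinite matrix $Q$ satisfies $\nabla f_i^TQ\nabla f_j=1$ for all $i,j,\eta$. Neither convexity of the constraints nor differentiability of the probability function is required. For two classes of constraints, an equivalent rewriting also removes the need for a density.

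**Keywords:** Probabilistic constrained optimization problem; Sigmoid function; KKT convergence; Clarke subdifferential

## 1 Introduction

Decisions in engineering, energy and finance must often satisfy random requirements with a prescribed reliability. This leads to the problem

$$\min_{x\in X}h(x)\quad\text{s.t.}\quad p(x):=\Pr\{c(x,\xi)>0\}\le\alpha, \tag{P}$$

where $X\subset\mathbb R^d$, $\alpha\in(0,1)$, $\xi$ is a random vector with support $\Xi$, and $c=\max\{c_1,\dots,c_m\}$. With $\psi(z,\mu)=1/(1+e^{-z/\mu})$, its sigmoid approximation is

$$\min_{x\in X}h(x)\quad\text{s.t.}\quad p_\mu(x):=E[\psi(c(x,\xi),\mu)]\le\alpha. \tag{$P_\mu$}$$

Both problems are nonconvex in general, and algorithms return KKT points. Writing $\Lambda$ and $\Lambda_\mu$ for the two sets of KKT pairs, one therefore wants

$$\limsup_{\mu\searrow0}\Lambda_\mu\subset\Lambda. \tag{1}$$

Hong et al. [2] proved a result of this type for a difference-of-convex approximation. Hu et al. [3], Shan et al. [4], Geletu et al. [5] and Kannan and Luedtke [6] studied smooth approximations. In this line of work, KKT conditions for the original problem are derived from smoothness of the distribution, typically continuous differentiability of $(x,t)\mapsto\Pr\{c(x,\xi)\le t\}$. Peña-Ordieres et al. [7] proved convergence of global solutions under simultaneous smoothing and sampling. Van Ackooij et al. [8] obtained gradient consistency for a Moreau regularization, assuming among other things a continuous density and convexity in $\xi$.

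Ren et al. [1, Theorem 2.5] stated (1) for convex, continuously differentiable $c_i$, with no smoothness assumption on the distribution. Their proof passes the limit $\mu\searrow0$ through an expectation without a dominating function and concludes that $\nabla p_\mu\to0$. Example 3.1 below shows that the statement itself is false, even when $p$ is affine.

We show that what decides (1), in the absence of a smooth distribution, is whether the constraint gradients lie on a common, possibly degenerate, ellipsoid in a compatible way. There are three results.

- For smooth data on a compact support, under a bounded-density condition, this criterion implies (1), even if $p$ is not differentiable (Theorem 2.3).
- For constraints with random right-hand sides and nondegenerate gradients, the criterion is also necessary for (1) to hold under all admissible distributions. When it fails, local minimizers of $(P_\mu)$ can converge to a nonstationary point (Theorem 2.6, the main result).
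- A single affine constraint, or a convex system with a common interior point and an integrability condition, can be rewritten so that no density is needed (Theorem 2.4 and Corollary 2.5).

The earlier theorems restrict the smoothness of the distribution, whereas ours restrict how the constraints are written. We know of no previous necessary and sufficient condition for (1).

The sufficiency proofs build on three known ideas. Averaging a function over perturbations of $x$ is compatible with Clarke's subdifferential (Ermoliev et al. [9]). Perturbing $x$ smooths the indicator of a half-space, with a bandwidth that depends on its normal (the induced smoothing of Brown and Wang [10]). Finally, the logistic law is a scale mixture of normal laws [11, 12].

Section 2 contains the theorems and proofs, Sect. 3 gives examples, and Sect. 4 concludes.

## 2 Materials and methods

### 2.1 Sigmoid approximation to PCOP

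#### 2.1.1 Sigmoid function

Let $L$ be a standard logistic random variable. All auxiliary random variables are independent of $\xi$. Direct calculation gives

$$\psi(z,\mu)=\Pr\{z+\mu L>0\},\qquad 0<\partial_z\psi\le\mu^{-1}e^{-|z|/\mu},\qquad |\partial_z^2\psi|\le\mu^{-2}.$$

**Proposition 2.1** *For every positive semidefinite $d\times d$ matrix $Q$ there is a random vector $Z$, with finite moments of all orders, that has the following properties.*

(i) *If $a_i^TQa_j=1$ for all $i,j\in I$, then the variables $a_i^TZ$, $i\in I$, coincide and have the law of $L$.*

(ii) *The measure $\Pr\{a^TZ\in\cdot\,,\ \|Z\|>R\}$ has a density whose supremum is $o(1/R)$ as $R\to\infty$, uniformly over $a$ with $a^TQa=1$.*

*Proof* By [11, 12], $L$ has the law of the product of a standard normal variable and an independent variable $S>0$. Put $Z=SQ^{1/2}G$, where $G$ is standard normal in $\mathbb R^d$ and independent of $S$. Each coordinate of $Z$ has the law of a multiple of $L$, so all moments are finite.

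(i) The vectors $Q^{1/2}a_i$ are unit vectors with inner products one. They therefore equal a single unit vector $u$, and $a_i^TZ=Su^TG$.

(ii) Let $u=Q^{1/2}a$, $G'=G-(u^TG)u$ and $R'=R/(2\|Q^{1/2}\|)$. If $\|Z\|>R$, then $|a^TZ|>R'$ or $S\|G'\|>R'$. The first event contributes at most $e^{-R'}$ to the density. On the second, the conditional density of $a^TZ$ given $(S,G')$ is at most $1/S\le\|G'\|/R'$. Its contribution is thus at most $E[\|G\|;\,S\|G\|>R']/R'=o(1/R)$. □

#### 2.1.2 Sigmoid approximation

Let $\mathcal O\subset\mathbb R^d$ be open. Gradients of the constraints are taken with respect to $x$.

**Assumption 1** The set $X\subset\mathcal O$ is closed and convex, and $h$ is continuously differentiable on $\mathcal O$. The function $c$ is measurable in $\xi$ and locally Lipschitz in $x\in\mathcal O$ with an integrable modulus.

**Assumption 2** $\Pr\{c(x,\xi)=0\}=0$ for every $x\in X$.

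For a real function $f$, put

$$f^\circ(x;v)=\limsup_{y\to x,\ t\searrow0}\frac{f(y+tv)-f(y)}t,\qquad \partial f(x)=\{g:g^Tv\le f^\circ(x;v)\ \text{for all }v\}.$$

For locally Lipschitz $f$, this is Clarke's subdifferential [13]. Define

$$\Lambda=\{(x,\lambda)\in X\times\mathbb R_+:\ p(x)\le\alpha,\ \lambda[p(x)-\alpha]=0,\ 0\in\nabla h(x)+\lambda\partial p(x)+N_X(x)\},$$

where $N_X$ is the normal cone. Define $\Lambda_\mu$ in the same way with $p_\mu$ in place of $p$. We call the approximation *consistent at $\bar x$* if

$$\limsup_{x\to\bar x,\ \mu\searrow0}p_\mu^\circ(x;v)\le p^\circ(\bar x;v)\quad\text{for all }v.$$

The passage from consistency to optimality conditions is standard.

**Proposition 2.2** *Let Assumptions 1 and 2 hold. Suppose that $\mu_k\searrow0$, $(x^k,\lambda_k)\in\Lambda_{\mu_k}$, $x^k\to\bar x$, and the approximation is consistent at $\bar x$. Then $\bar x$ is feasible for* (P), *and the following hold.*

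(i) *If $p$ is Lipschitz near $\bar x$, then $(\bar x,\lambda)\in\Lambda$ for every cluster point $\lambda$ of $(\lambda_k)$. In this case $(\lambda_k)$ is bounded unless $p(\bar x)=\alpha$ and $0\in\partial p(\bar x)+N_X(\bar x)$.*

(ii) *In all cases, a Fritz John condition holds: there is $(\lambda_0,\lambda,g)\ne0$ with $\lambda_0,\lambda\ge0$ such that*

$$0\in\lambda_0\nabla h(\bar x)+g+N_X(\bar x),\qquad g^Tv\le\lambda r\ \text{ whenever } r>p^\circ(\bar x;v),$$

*and $(\lambda,g)=0$ if $p(\bar x)<\alpha$.*

*Proof* Assumption 2 and dominated convergence give $p_{\mu_k}(x^k)\to p(\bar x)$. Hence $\bar x$ is feasible, and eventually $\lambda_k=0$ if $p(\bar x)<\alpha$. Choose $g_k\in\partial p_{\mu_k}(x^k)$ with $0\in\nabla h(x^k)+\lambda_kg_k+N_X(x^k)$. By consistency, $\limsup_k g_k^Tv\le p^\circ(\bar x;v)$ for every $v$.

In case (i), $(g_k)$ is therefore bounded, with cluster points in $\partial p(\bar x)$. Since $N_X$ has a closed graph, we can pass to the limit, after dividing by $\lambda_k$ along any subsequence on which $\lambda_k\to\infty$. For (ii), normalize $(1,\lambda_k,\lambda_kg_k)$ to unit length and take a cluster point. □

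We first prove consistency for nonlinear joint constraints.

**Assumption 3** The set $\Xi$ is compact, and $c_i$ and $\nabla c_i$ are continuous on $\mathcal O\times\Xi$.

**Assumption 4** There is $K$ such that $\Pr\{|c(x,\xi)|\le t\}\le Kt$ for all $t>0$ and all $x$ near $\bar x$.

**Theorem 2.3** *Let Assumptions 3 and 4 hold. Suppose that some positive semidefinite matrix $Q$ satisfies*

$$\nabla c_i(\bar x,\xi)^TQ\,\nabla c_j(\bar x,\xi)=1\quad\text{whenever }c_i(\bar x,\xi)=c_j(\bar x,\xi)=c(\bar x,\xi)=0, \tag{2}$$

*including when $i=j$. Then $p$ is Lipschitz near $\bar x$, and the approximation is consistent at $\bar x$.*

*Proof* Let $\ell>0$ bound all $\|\nabla c_i\|$ near $\bar x$. There,
$$|p(x)-p(y)|\le\Pr\{|c(x,\xi)|\le\ell\|x-y\|\}\le K\ell\|x-y\|.$$

Fix a unit vector $v$ and $R>1$. Put $T=\ell(R+1)$ and $\varepsilon=R^{-2}$. With $Z$ from Proposition 2.1, define

$$\phi(x,\xi)=\psi(c(x,\xi),\mu),\qquad M(x,\xi)=\Pr\nolimits_Z\{c(x+\mu Z,\xi)>0,\ \|Z\|\le R\}.$$

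Part I. We claim that

$$\limsup_{y\to\bar x,\ \mu\searrow0}\ \sup_{\xi:\,|c(y,\xi)|\le2T\mu}|\phi(y,\xi)-M(y,\xi)|\le\Pr\{\|Z\|>R\}. \tag{3}$$

Take sequences $y^k,\mu_k,\xi^k$ as in (3). Along a subsequence, $\xi^k\to\xi$ and $c_i(y^k,\xi^k)/\mu_k\to z_i\in[-\infty,2T]$, and $z=\max_iz_i$ is finite. Let $I=\{i:z_i>-\infty\}$. For $i\in I$ we have $c_i(\bar x,\xi)=c(\bar x,\xi)=0$. By (2) and Proposition 2.1, the variables $\nabla c_i(\bar x,\xi)^TZ$, $i\in I$, equal one logistic variable $L'$. Consequently,

$$c(y^k+\mu_kZ,\xi^k)/\mu_k\to z+L'.$$

Thus $M\to\Pr\{z+L'>0,\ \|Z\|\le R\}$, while $\phi\to\Pr\{z+L'>0\}$. This proves (3).

Part II. Put $x'=x+\varepsilon\mu v$. The number $\phi^\circ(x,\xi;v)$ is the largest derivative along $v$ of the functions $\psi(c_i(\cdot,\xi),\mu)$ with $c_i(x,\xi)=c(x,\xi)$. Apply Taylor's formula to $\psi$ for a maximizing index $i$, and use $c(x',\xi)\ge c_i(x',\xi)$. Uniformly in $\xi$ as $\mu\searrow0$, this gives

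$$\phi^\circ(x,\xi;v)\le\frac{\phi(x',\xi)-\phi(x,\xi)}{\varepsilon\mu}+\frac{\varepsilon\ell^2+o(1)}\mu .$$

If $|c(x,\xi)|\le T\mu$, then (3) applies at both $x$ and $x'$. Hence, as $x\to\bar x$ and $\mu\searrow0$,

$$\phi^\circ(x,\xi;v)\le\frac{M(x',\xi)-M(x,\xi)}{\varepsilon\mu}+\frac{\varepsilon\ell^2+2\varepsilon^{-1}\Pr\{\|Z\|>R\}+o(1)}\mu .$$

These $\xi$ have probability at most $KT\mu$.

Part III. If $|c(x,\xi)|>T\mu$, then $c(\cdot,\xi)$ keeps its sign within distance $(R+1)\mu$ of $x$, so $M(x',\xi)=M(x,\xi)$. These $\xi$ contribute to $E[\phi^\circ]$ at most

$$\frac\ell\mu\int_T^\infty e^{-s}\Pr\{|c(x,\xi)|\le s\mu\}\,ds\le K\ell(T+1)e^{-T}.$$

Part IV. Fatou's lemma gives $p_\mu^\circ(x;v)\le E[\phi^\circ(x,\xi;v)]$, and Fubini's theorem gives $E[M(x,\xi)]=E[p(x+\mu Z);\ \|Z\|\le R]$. Therefore

$$\limsup_{x\to\bar x,\ \mu\searrow0}p_\mu^\circ(x;v)\le p^\circ(\bar x;v)\Pr\{\|Z\|\le R\}+KT\big(\ell^2R^{-2}+2R^2\Pr\{\|Z\|>R\}\big)+K\ell(T+1)e^{-T}.$$

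Since $E\|Z\|^4<\infty$, letting $R\to\infty$ completes the proof. □

In two cases the comparison with an average of $p$ is exact, and Assumptions 3 and 4 can be dropped.

**Theorem 2.4** *Under Assumption 1, the approximation is consistent at every $\bar x\in\mathcal O$ in each of the following cases.*

(i) *$c_i(x,\xi)=a_i(\xi)^Tx-b_i(\xi)$, and one positive semidefinite $Q$ satisfies $a_i(\xi)^TQa_j(\xi)=1$ almost surely for all $i,j$.*

(ii) *$c(x,\xi)=\gamma(x-x_0,\xi)-1$, where each $\gamma(\cdot,\xi):\mathbb R^d\to\mathbb R$ is positively homogeneous of the same degree $\nu>0$.*

*Proof* There is nothing to prove if $p^\circ(\bar x;v)=+\infty$. Otherwise fix $r>p^\circ(\bar x;v)$. Choose $\rho>0$ such that $p(y+tv)-p(y)\le rt$ for $\|y-\bar x\|\le2\rho$ and $0<t\le\rho$. Let $\ell(\xi)$ be an integrable Lipschitz modulus near $\bar x$.

(i) By Proposition 2.1(i), $p_\mu(x)=E[p(x+\mu Z)]$. Near $\bar x$, the part of this expectation over $\{\|Z\|\le\rho/\mu\}$ has difference quotients along $v$ at most $r\Pr\{\|Z\|\le\rho/\mu\}=r+o(1)$. The remainder is

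$$E_\xi\Pr\nolimits_Z\{c(x,\xi)+\mu a_1(\xi)^TZ>0,\ \|Z\|>\rho/\mu\}.$$

By Proposition 2.1(ii), its Lipschitz constant is at most $\mu^{-1}E[\ell]\,o(\mu)=o(1)$.

(ii) On the event $\{|L|\le\mu^{-1/2}\}$, put $\theta=(1-\mu L)^{-1/\nu}$, which tends to $1$ uniformly. Then $c(x,\xi)+\mu L>0$ if and only if $c(x_0+\theta(x-x_0),\xi)>0$. This event thus contributes

$$E[p(x_0+\theta(x-x_0));\ |L|\le\mu^{-1/2}]$$

to $p_\mu(x)$. For small steps near $\bar x$, its difference quotients along $v$ are at most $r+o(1)$. The remainder has Lipschitz constant at most $E[\ell]\mu^{-1}e^{-1/\sqrt\mu}=o(1)$. □

**Corollary 2.5** *Each of the following replacements preserves the sign of $c$, and hence problem* (P) *and Assumption 2. Each makes the sigmoid approximation consistent: everywhere and for every distribution in cases* (i) *and* (ii), *and at $\bar x$ in case* (iii).

(i) *If $c=a(\xi)^Tx-b(\xi)$ with $a(\xi)\neq0$, replace $c$ by $c/\|a(\xi)\|$.*

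(ii) *Suppose that $c(\cdot,\xi)$ is convex on $\mathbb R^d$ and negative on a ball of radius $r(\xi)$ about a fixed point $x_0$, where $E[1/r(\xi)]<\infty$. Replace $c$ by $\gamma(x-x_0,\xi)-1$, where*
$$\gamma(y,\xi)=\inf\{t>0:c(x_0+y/t,\xi)\le0\}.$$

(iii) *Suppose that $m=1$, Assumptions 3 and 4 hold, $\nabla c\ne0$, and $\nabla^2c$ is continuous on $\mathcal O\times\Xi$. Replace $c$ by $c/\|\nabla c\|$.*

*Proof* For (i), use Theorem 2.4(i) with $Q=I$. In (ii), $\gamma(\cdot,\xi)$ is a Minkowski gauge, so it is positively homogeneous and $1/r(\xi)$-Lipschitz. Convexity and $c(x_0,\xi)<0$ show that $\gamma(x-x_0,\xi)-1$ has the sign of $c(x,\xi)$. Theorem 2.4(ii) applies. In (iii), the new function satisfies Assumptions 3 and 4 and has a unit gradient on its zero set. Theorem 2.3 applies with $Q=I$. □

### 2.2 A necessary and sufficient condition

Let $\xi=(\eta,b)$, where $\eta$ ranges over a compact subset $H$ of a Euclidean space and $b\in\mathbb R^m$. Consider the constraints

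$$c_i(x,\xi)=f_i(x,\eta)-b_i,\qquad i=1,\dots,m.$$

**Assumption 5** The functions $f_i$ and $\nabla f_i$ are continuous on $\mathcal O\times H$. For each $x$, the vectors $\nabla f_i(x,\eta)$, $i\le m$, $\eta\in H$, are nonzero. Their span $V(x)$ has dimension at least two, independent of $x$.

Call a distribution on $H\times\mathbb R^m$ *admissible* if it has compact support and, given $\eta$, the vector $b$ has a density whose one-dimensional marginals are bounded uniformly in $\eta$. For such a distribution, Assumptions 2–4 hold at every point. Ties $c_i=c_j$, $i\neq j$, have probability zero, so $p_\mu$ is continuously differentiable.

**Theorem 2.6** *Under Assumption 5, the following statements are equivalent.*

(a) *For each $x\in\mathcal O$ there is a positive semidefinite matrix $Q$ such that*
$$\nabla f_i(x,\eta)^TQ\,\nabla f_j(x,\eta)=1\quad\text{for all } i,j\le m\text{ and }\eta\in H. \tag{4}$$

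(b) *Inclusion* (1) *holds for every admissible distribution, closed convex $X\subset\mathcal O$, continuously differentiable $h$ and $\alpha\in(0,1)$.*

*If* (a) *fails, there is a counterexample to* (b) *in which $h$ is linear, $X$ is a parallelogram, and the strictly feasible points are dense in the feasible set. In it, local minimizers of $(P_{\mu_k})$, for some $\mu_k\searrow0$, have convergent multipliers and tend to a point that is not a KKT point of* (P).

*Proof* Theorem 2.3 and Proposition 2.2(i) show that (a) implies (b). Suppose that (4) has no solution at some point $x_*$. We shall construct a distribution for which $p$ decreases along a direction $v$ throughout a neighborhood, while $p_{\mu_k}$ increases along $v$ at suitable points. Write $\mathbf 1=(1,\dots,1)^T$.

**Part I. A finite certificate.** In (4) we may assume that the range of $Q$ lies in $V(x)$. Bounds on $a^TQa$, for $a$ in a basis of $V(x)$, then bound $Q$. By the finite intersection property, there is a finite set $H_1\subset H$ whose gradients span $V(x_*)$ and for which (4) is already unsolvable at $x_*$.

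This finite system remains unsolvable near $x_*$. Indeed, a basis of gradients at $x_*$ remains a basis of $V(x)$ nearby. Solutions at points tending to $x_*$ could therefore be chosen bounded, and a cluster point would solve the system at $x_*$.

The rank of a continuous matrix function is locally constant on a dense open set. We can thus choose a nearby point at which every subfamily of the gradients indexed by $H_1$ has locally constant rank. Translate this point to $0$.

Enumerate the functions $f_i(\cdot,\eta)-f_i(0,\eta)$, $i\le m$, $\eta\in H_1$, as $u=(u_1,\dots,u_n)$. Let $a_j=\nabla u_j(0)$, and let $A$ be the matrix with rows $a_j^T$. The indices belonging to one $\eta$ form a *block*. Let $\mathcal P$ be the set of ordered pairs of distinct indices in a common block.

As $Q$ varies over the positive semidefinite matrices, the arrays $(a_i^TQa_j)$, with $i,j$ in a common block, form a convex cone. This cone is closed by the bound above, and it excludes the array of ones. Separation, applied with $Q=yy^T$ and followed by scaling, gives a quadratic form

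$$q(t)=\sum_jq_{jj}t_j^2+\sum_{(i,j)\in\mathcal P}q_{ij}t_it_j\quad\text{with}\quad q\le0\ \text{on }\operatorname{range}A,\qquad q(\mathbf 1)E[L^2]=4. \tag{5}$$

A *circuit* is a nonzero vector $\gamma\in\ker A^T$ of minimal support. There are finitely many circuits up to scaling, and they span $\ker A^T$. If $J$ is a nonempty proper subset of the support of a circuit $\gamma$, then $\sum_{j\in J}\gamma_ja_j\ne0$.

Number the indices so that $a_1$ and $a_2$ are linearly independent. Avoiding finitely many hyperplanes, choose $v$ such that the numbers $v_j:=a_j^Tv$ are nonzero, $v_1>0>v_2$, and

$$\sum_{j\in J}\gamma_ja_j^Tv\ne0\quad\text{for all such }\gamma\text{ and }J. \tag{6}$$

Choose also $w$ with $a_1^Tw=a_2^Tw=1$. Then $v$ and $w$ are linearly independent. For functions on $\mathbb R^n$, write $D=\sum_jv_j\partial_j$.

**Part II. A profile and its realization.** Let $R$ be large. The constants in the estimates $O(R^i)$ below depend only on the objects chosen in Part I.

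For $(i,j)\in\mathcal P$, the polynomial

$$g_{ij}(s)=\frac{q_{ij}}{2v_i}s^2-\Big|\frac{q_{ij}}{v_i}\Big|Rs$$

is nonincreasing on $[-R,R]$. Moreover, $D[g_{ij}(t_i)t_j]$ equals $q_{ij}t_it_j$ plus univariate polynomials of degree at most two. Integrating these univariate terms, we find polynomials $r_j$ such that

$$\Phi_0(t)=\sum_{(i,j)\in\mathcal P}g_{ij}(t_i)t_j+\sum_jr_j(t_j)$$

satisfies $D\Phi_0=q$, with $\nabla\Phi_0=O(R^2)$ on $[-R,R]^n$.

Let $\chi(s)=\max\{-R,\min\{s,R\}\}$, and put

$$\omega_j(s)=\begin{cases}-\min\{1,(s-R)_+\}&\text{if }v_j>0,\\ \ \ \min\{1,(-s-R)_+\}&\text{if }v_j<0.\end{cases}$$

The function $\omega_j$ is nonincreasing and vanishes on $[-R,R]$. Also $v_j\omega_j(s)\le0$, with value $-|v_j|$ when $s\operatorname{sign}v_j\ge R+1$. Define $\Phi=\Phi_1+\Phi_2+\Phi_3$ by

$$\Phi_1(t)=\Phi_0(\chi(t_1),\dots,\chi(t_n)),\qquad \Phi_2(t)=R^3\sum_{(i,j)\in\mathcal P}\omega_j(t_i)\chi(t_j),\qquad \Phi_3(t)=R^5\sum_j\frac{\chi(t_j)}{v_j}.$$

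These functions are bounded. Their partial derivatives are $O(R^2)$, $O(R^4)$ and $O(R^5)$ respectively, and their $j$th partial derivatives vanish for $|t_j|>R+1$.

Suppose that $\sum_k\mu_k<\infty$, that $t^k\to0$, and that for each $j$ the intervals

$$I_{jk}=t_j^k+\mu_k[-R-1,R+1]$$

are disjoint subsets of $(-1,1)\setminus\{0\}$. For $t\in[-1,1]^n$, put

$$\Psi(t)=\beta^Tt+\sum_k\mu_k\Phi\Big(\frac{t-t^k}{\mu_k}\Big). \tag{7}$$

We claim that there is $K_R$, independent of $\mu_k$ and $t^k$, with the following property. If all $\beta_j>K_R$, then some admissible distribution satisfies

$$Wp(x)=C+\Psi(u(x)),\qquad Wp_\mu(x)=C+E[\Psi(u(x)+\mu L\mathbf 1)], \tag{8}$$

for constants $W>0$ and $C$ and a bounded Lipschitz extension of $\Psi$ to $\mathbb R^n$.

To prove this, note that $\Phi$ is a sum of univariate functions and products $g(t_i)\chi(t_j)$, where $g=g_{ij}\circ\chi+R^3\omega_j$ is nonincreasing. Write $g=g(+\infty)+\Delta(1-F_1)$ and $\chi=R-2R(1-F_2)$. Here $\Delta>0$, and $F_1,F_2$ are distribution functions with bounded densities supported in $[-R-1,R+1]$. Up to univariate terms and a constant, the product equals

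$$2R\Delta\,[1-(1-F_1(t_i))(1-F_2(t_j))]. \tag{9}$$

Since the $I_{jk}$ are disjoint, the univariate terms in $t_j$ from all scales in (7) sum to a function with Lipschitz constant at most some $K_R$. Adding $\beta_jt_j$ makes this function strictly increasing. On $[-1,1]$ it is then a constant plus a positive multiple of a Lipschitz distribution function.

Thus $\Psi$ is a constant plus a positive combination of univariate distribution functions and rescaled copies of the bracket in (9). Each of these is the probability that $t_j>b_j'$ for some $j$ in one block, where the $b_j'$ are independent. The one or two coordinates that occur have the indicated distribution functions, and the others are uniform on $[1,2]$.

The weights have a finite sum $W$. Take the corresponding mixture, with $\eta$ specifying the block, and set $b_i=f_i(0,\eta)+b_j'$ when $j$ represents $(i,\eta)$. For fixed $R$, the components at scale $k$ have weight $O(\mu_k)$ and marginal densities $O(1/\mu_k)$ on the disjoint intervals $I_{jk}$. Hence the mixture is admissible. Extend $\Psi$ by

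$$C+\Psi(t)=W\Pr\{t_j>b_j'\text{ for some }j\text{ in the block of }\eta\}.$$

This proves (8).

The function $\Psi$ is continuously differentiable outside a closed countable union of hyperplanes $t_j=\text{const}$. Since $L$ has a density, the second identity in (8) may be differentiated under the expectation. Since $\nabla u_j\neq0$, the chain rule applies to the first identity for almost every $x$.

**Part III. Choice of the parameters.** We fix $R$ first, then $\beta$, and then the first index $k_0$ in (7). Choose $\beta$ with

$$\beta_j>K_R,\qquad \beta^TAv=-nR^5-2,\qquad B:=\beta^TAw\ \text{ large}.$$

The first two requirements can be met because $v_1>0>v_2$. Adding a positive multiple of $(1/v_1,-1/v_2,0,\dots,0)$ preserves them and makes $B$ as large as we wish.

Put $z=v+(nR^5+2)B^{-1}w$, so that $\beta^TAz=0$. For large $B$, each $a_j^Tz$ has the sign of $v_j$, and (6) holds with $z$ in place of $v$. Set

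$$s_k=1/k!,\qquad \mu_k=s_k^2,\qquad t_j^\infty=-(R+1)\operatorname{sign}v_j,\qquad \kappa=E[L\beta^T\mathbf 1+\Phi(L\mathbf 1)]-\Phi(t^\infty).$$

For large $k$, the implicit function theorem gives points

$$x^k=s_kv+\theta_kw=s_kz+o(s_k)\quad\text{with}\quad\beta^Tu(x^k)=-\kappa\mu_k.$$

Let $t^k=u(x^k)=s_k(Az+o(1))$. If $k_0$ is large, the intervals $I_{jk}$, $k\ge k_0$, meet the requirements of Part II. They approach $0$ monotonically from the side given by the sign of $v_j$. This fixes the distribution.

Put $\alpha=p(0)$, and compare (7) at $0$ and at $t^k+\mu_kL\mathbf 1$. The event $|L|>1/s_k$ has probability $o(\mu_k)$. Outside this event, and for large $k$, each term of index $l<k$ equals $\mu_l\Phi(t^\infty)$ at both points. The terms of index $l>k$ sum to $o(\mu_k)$. Consequently,

$$W[p_{\mu_k}(x^k)-\alpha]=\beta^Tt^k+\kappa\mu_k+o(\mu_k)=o(\mu_k). \tag{10}$$

**Part IV. The function $p$ decreases along $v$.** We prove that

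$$W\nabla p(x)^Tv\le-1\quad\text{for almost every }x\text{ near }0. \tag{11}$$

The left side equals $D\Psi(u(x))+o(1)$ as $x\to0$. With $\tau^k=(u(x)-t^k)/\mu_k$, we have

$$D\Psi(u(x))=-2-nR^5+\sum_kD\Phi(\tau^k).$$

For each $j$, at most one $k$ satisfies $|\tau_j^k|\le R+1$. So $\Phi_1$ and $\Phi_2$ contribute $O(R^2)$ and $O(R^4)$ to the sum. The contribution of $\Phi_3$ is $R^5$ times the number of indices $j$ for which $|\tau^k_j|<R$ for some $k$. If this number is less than $n$, then

$$D\Psi(u(x))\le-2-R^5+O(R^4)\le-2.$$

Assume from now on that every $j$ has such an index $k(j)$. The contribution of $\Phi_3$ cancels $-nR^5$. The contribution of $\Phi_2$ is

$$R^3\sum_{(i,j)\in\mathcal P}v_j\,\omega_j\big(\tau_i^{k(j)}\big),$$

in which every term is nonpositive.

Suppose that $k(i)\ne k(j)$ for some $(i,j)\in\mathcal P$. Then $\tau_i^{k(j)}$ has modulus greater than $R+1$ and the sign of $v_i(k(j)-k(i))$. If $v_iv_j(k(j)-k(i))>0$, the term $(i,j)$ equals $-|v_j|$. Otherwise the term $(j,i)$ equals $-|v_i|$. In either case,

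$$D\Psi(u(x))\le-2-R^3\min_j|v_j|+O(R^2)\le-2.$$

It remains to treat the case in which $k(\cdot)$ is constant on every block. Put $y_j=\tau_j^{k(j)}\in(-R,R)$. Then $\Phi_2$ contributes zero. Since $\Phi_0$ is a sum of functions of separate blocks,

$$D\Psi(u(x))=-2+q(y).$$

By (5), it suffices to show that $\operatorname{dist}(y,\operatorname{range}A)\to0$ as $x\to0$. Equivalently, we must show that $\gamma^Ty\to0$ for every circuit $\gamma$.

Let $J_0$ be the support of $\gamma$. The gradients of $u_j$, $j\in J_0$, have constant rank $|J_0|-1$ near $0$. By the constant rank theorem, there is a continuously differentiable function $\Gamma$, depending only on the coordinates in $J_0$, such that $\nabla\Gamma(0)=\gamma$ and $\Gamma\circ u=0$ near $0$.

Let $k=\min_{j\in J_0}k(j)$ and $J=\{j\in J_0:k(j)=k\}$. As $x\to0$ we have $k\to\infty$. Moreover, $u_j(x)=s_k(a_j^Tz+o(1))$ for $j\in J$, and $u_j(x)=o(s_k)$ for $j\in J_0\setminus J$. Hence

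$$0=\Gamma(u(x))=s_k\Big(\sum_{j\in J}\gamma_ja_j^Tz+o(1)\Big).$$

Condition (6) for $z$ forces $J=J_0$ when $x$ is near $0$. It follows that

$$0=\Gamma(u(x))-\Gamma(t^k)=\mu_k(\gamma^Ty+o(1)).$$

This proves (11).

**Part V. The function $p_{\mu_k}$ increases along $v$ near $x^k$.** Let $\hat x^k=x^k+o(\mu_k)$, so that $u(\hat x^k)=t^k+o(\mu_k)$. The variables $D\Psi(u(\hat x^k)+\mu_kL\mathbf 1)$ are uniformly bounded. If $|L|<R$, they converge to $-2+q(\mathbf 1)L^2$. For almost every other value of $L$, they are eventually $O(R^5)$, with a constant independent of $\beta$. By (8) and Fatou's lemma,

$$\liminf_kW\nabla p_{\mu_k}(\hat x^k)^Tv\ge-2+q(\mathbf 1)E[L^2;\ |L|<R]-O(R^5)\Pr\{|L|\ge R\}>1. \tag{12}$$

The last inequality holds for large $R$, by (5) and $E|L|^5<\infty$.

**Part VI. The spurious limit.** Near $0$ and for small $\mu$, the derivatives of $Wp$ (almost everywhere) and of $Wp_\mu$ are $O(R^5)$ along $v$ and at least $B-O(R^5)$ along $w$. For large $B$, the second bound exceeds one plus twice the first. In particular, $0<\alpha<1$. For small $\delta$, let

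$$X=\{\sigma v+\theta w:|\sigma|,|\theta|\le\delta\},$$

and let $h$ be linear with $h(\sigma v+\theta w)=-\theta$.

The feasible set of (P) has the form $\{\theta\le\Theta(\sigma)\}$, where $\Theta$ is continuous, $\Theta(0)=0$ and $|\Theta|\le\delta/2$. The points with $\theta<\Theta(\sigma)$ are strictly feasible. By (11), $\Theta$ is strictly increasing.

By (8), $p_\mu\to p$ uniformly. For large $k$, the feasible set of $(P_{\mu_k})$ is therefore $\{\theta\le\Theta_k(\sigma)\}$, where $\Theta_k$ is continuously differentiable and $\Theta_k\to\Theta$ uniformly. By (10), $\Theta_k(s_k)=\theta_k+o(\mu_k)$. Thus (12) gives $\Theta_k'(s_k)<0$.

Let $\sigma_k$ maximize $\Theta_k$ on $[-\delta,s_k]$. Then $\sigma_k<s_k$. Uniform convergence and strict monotonicity of $\Theta$ imply $\sigma_k\to0$. Hence the points

$$y^k=\sigma_kv+\Theta_k(\sigma_k)w\to0$$

are local minimizers of $(P_{\mu_k})$ for large $k$. They have multipliers $\lambda_k=1/(\nabla p_{\mu_k}(y^k)^Tw)\in(0,W]$, which converge along a subsequence.

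Finally, for small $\varepsilon>0$, the direction $v'=v+\varepsilon w$ satisfies $\nabla h^Tv'<0$ and, by (11), $p^\circ(0;v')<0$. It is orthogonal to $N_X(0)$. So no $\lambda\ge0$ satisfies $0\in\nabla h+\lambda\partial p(0)+N_X(0)$. □

*Remark 2.7* Parts I–VI use only that $L$ has a density and a finite fifth moment. Under Assumption 5, condition (a) is therefore necessary for (b) for every smoothing $\Pr\{z+\mu L>0\}$ with such an $L$. This includes the ramp function of [2] and the quartic kernel of [7]. No smoothing in this family has property (b) for more constraint systems than the sigmoid.

## 3 Results and discussion

When the $f_i$ are convex in $x$, the counterexamples of Theorem 2.6 satisfy all five assumptions of [1]. In the following explicit example $p$ is affine, so the failure does not depend on the choice of subdifferential.

*Example 3.1* Let $X=[-\frac12,\frac12]^2$, $\alpha=\frac12$ and $c(x,\xi)=\theta(x_j-b)$, where $\xi=(j,\theta,b)$. Put $\varphi(b)=\cos(\omega\log|b|)$. On the three events $(j,\theta)=(1,1),(1,2),(2,1)$, let $b\in[-1,1]$ have the respective subprobability densities

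$$\frac{1+\varphi(b)}8,\qquad\frac{1-\varphi(b)}8,\qquad\frac14.$$

Then $p(x)=\frac12+\frac14(x_1+x_2)$ on $(-1,1)^2$, and the assumptions of [1] hold. Choose $\omega>0$ so small that

$$\zeta=(1-2^{-\mathrm i\omega})\,E[|L|^{\mathrm i\omega}]\ne0.$$

By symmetry, $p_\mu(0)=\frac12$. The substitution $b=\mu s/\theta$ gives

$$\partial_1p_\mu(0)=\tfrac14+\tfrac18E[\varphi(\mu L)-\varphi(\mu L/2)]+o(1)=\tfrac14+\tfrac18\operatorname{Re}(\zeta\mu^{\mathrm i\omega})+o(1),$$

and $\partial_2p_\mu(0)=\frac14+o(1)$. By continuity in $\mu$, the ratio of these derivatives equals $\rho=1+|\zeta|/4$ along some sequence $\mu_k\searrow0$.

For $h(x)=-\rho x_1-x_2$, we obtain $(0,\lambda_k)\in\Lambda_{\mu_k}$ with $\lambda_k\to4$. However, (P) is a linear program whose only KKT point is $(\frac12,-\frac12)$. Thus [1, Theorem 2.5] fails. Dividing $c$ by $\theta$ leaves (P) unchanged and restores (1), by Corollary 2.5(i).

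*Example 3.2* For a single constraint $a^Tx\le b$ with $a\in H$, condition (4) says that $H$ lies on a set $\{a:a^TQa=1\}$ with $Q$ positive semidefinite. It fails whenever $H$ has an interior point.

For joint constraints $Tx\le b$, where the fixed matrix $T$ has nonzero rows and rank at least two, condition (4) reads $TQT^T=\mathbf 1\mathbf 1^T$. This forces $\mathbf 1\in\operatorname{range}T$. Conversely, $Tz=\mathbf 1$ gives the solution $Q=zz^T$. So statement (b) holds exactly when $Tz=\mathbf 1$ is solvable.

*Example 3.3* The numerical example of [1] has $c(x,\xi)=\max_i\sum_j\xi_{ij}^2x_j^2-100$. After division by $100$, which only rescales $\mu$, this is case (ii) of Theorem 2.4 with $\nu=2$. Proposition 2.2 therefore applies to the unmodified method, for every distribution that has finite second moments and satisfies Assumption 2.

## 4 Conclusions

The limits of KKT points of the sigmoid approximation depend on how the constraints are written. Under Assumption 5, the semidefinite system (4) decides exactly whether KKT convergence holds for all admissible distributions. For the classes in Corollary 2.5, consistency can be secured by an equivalent rewriting of the constraints. When (4) fails, convergence may still hold for a particular distribution, for instance a sufficiently smooth one. All results concern exact expectations, and sampled approximations are not treated here.

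## References

1. Ren, Y.H., Xiong, Y., Yan, Y.H., Gu, J.: A smooth approximation approach for optimization with probabilistic constraints based on sigmoid function. *J. Inequal. Appl.* **2022**, 38 (2022)
2. Hong, L.J., Yang, Y., Zhang, L.W.: Sequential convex approximations to joint chance constrained programs: a Monte Carlo approach. *Oper. Res.* **59**, 617–630 (2011)
3. Hu, Z., Hong, L.J., Zhang, L.W.: A smooth Monte Carlo approach to joint chance-constrained programs. *IIE Trans.* **45**, 716–735 (2013)
4. Shan, F., Zhang, L.W., Xiao, X.T.: A smoothing function approach to joint chance-constrained programs. *J. Optim. Theory Appl.* **163**, 181–199 (2014)
5. Geletu, A., Hoffmann, A., Klöppel, M., Li, P.: An inner-outer approximation approach to chance constrained optimization. *SIAM J. Optim.* **27**, 1834–1857 (2017)
6. Kannan, R., Luedtke, J.R.: A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Math. Program. Comput.* **13**, 705–751 (2021)
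7. Peña-Ordieres, A., Luedtke, J.R., Wächter, A.: Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM J. Optim.* **30**, 2221–2250 (2020)
8. van Ackooij, W., Pérez-Aros, P., Soto, C., Vilches, E.: Inner Moreau envelope of nonsmooth conic chance constrained optimization problems. arXiv:2301.09803 (2023)
9. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.B.: The minimization of semicontinuous functions: mollifier subgradients. *SIAM J. Control Optim.* **33**, 149–167 (1995)
10. Brown, B.M., Wang, Y.G.: Standard errors and covariance matrices for smoothed rank estimators. *Biometrika* **92**, 149–158 (2005)
11. Andrews, D.F., Mallows, C.L.: Scale mixtures of normal distributions. *J. R. Stat. Soc. B* **36**, 99–102 (1974)
12. Stefanski, L.A.: A normal scale mixture representation of the logistic distribution. *Stat. Probab. Lett.* **11**, 69–70 (1991)
13. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
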